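# Worst-Case Limits of Line Search and Parallelism in Subspace Correction with Exact Local Solves

Claude

*Autonomous unpublished manuscript*

**Abstract** The classical parallel subspace correction method damps its $p$ block corrections by $1/p$. Dong, Liu, Wen and Yuan replaced this damping by a line search. We ask how much any use of the same corrections can gain in the worst case, for smooth strongly convex functions with condition number $\kappa$ and blocks with sufficiently many unshared variables. For $\kappa\ge5000p^6$ and $\epsilon\le1/\kappa$, we prove that methods moving in the span of exact block corrections need $\Theta(p\kappa\log(1/\epsilon))$ parallel rounds. This allows separate step sizes for the blocks, unlimited memory and unlimited local solves per round. One processor solving one random block per round achieves the same order in expectation, so parallelism gains only a constant factor in this regime. For methods that use only the sum of the corrections, we determine the order for every $p$ and all large $\kappa$, when each variable lies in at most two blocks. As $\kappa/p\to\infty$, these methods improve on the step size $1/p$ by a factor of at most $p/(p-1)+o(1)$.

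**Keywords** line search · subspace correction · domain decomposition · parallel complexity · lower bounds

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1}$$

under the following assumption.

**Assumption 1** *The function $f$ is $K$-strongly convex and $\nabla f$ is $L$-Lipschitz continuous, where $0<K<L$.*

Write $\kappa=L/K$, and let $x^*$ and $f^*$ be the minimizer and the minimum.

Subspace correction methods solve (1) by minimizing over blocks of variables. Convergence theories were developed by Tai and Xu [15] and Park [13]. Adaptive ways of combining the corrections include line searches [3,5] and momentum with restarts [14], and they perform well in experiments. When full gradient vectors are also used, block minimization can be provably accelerated [7]. Our subject is what the corrections themselves can achieve.

### 1.1 Domain Decomposition

Let $\mathcal J_1,\dots,\mathcal J_p$ cover $\{1,\dots,n\}$, where $p\ge2$, and let $X_i$ consist of the vectors supported in $\mathcal J_i$. The blocks may overlap. Denote by $\tau$ the largest number of blocks containing one coordinate. A coordinate is *private* if it lies in exactly one block. The non-overlapping and overlapping schemes of [5] both have $\tau\le2$ and private coordinates in every block.

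A *local solve* at $x$ returns one of the corrections

$$d_i(x)=\operatorname*{argmin}_{v\in X_i}f(x+v).$$

Their sum is denoted by $d(x)=\sum_i d_i(x)$.

### 1.2 The PSC and PSCL Methods

The parallel subspace correction (PSC) method is

$$x^{k+1}=x^k+\sum_{i=1}^p\alpha_i^k\,d_i(x^k). \tag{2}$$

Its standard step size is $\alpha_i^k=1/p$. The PSCL method of Dong, Liu, Wen and Yuan [5] chooses a common step size along $d(x^k)$ by the Armijo rule. For their two schemes they bound this step size from below independently of $p$, but their convergence factor still depends on $p$. Can a better line search, or any other way of combining the corrections, remove this dependence?

To state the question precisely, set $\mathcal C_0=\mathcal G_0=\{x^0\}$ and

$$\begin{aligned}
\mathcal C_{k+1}&=\mathcal C_k+\operatorname{span}\{d(x):x\in\mathcal C_k\},\\
\mathcal G_{k+1}&=\mathcal G_k+\operatorname{span}\{d_i(x):x\in\mathcal G_k,\ 1\le i\le p\}.
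\end{aligned}$$

After $k$ rounds, a *common-step method* returns a point of $\mathcal C_k$, and a *general method* returns a point of $\mathcal G_k$. The coefficients may be random and may be chosen with full knowledge of $f$.

Common-step methods include PSCL with any line search, as well as its momentum and Anderson variants. General methods also include (2) with arbitrary $\alpha_i^k$, successive subspace correction in any order, and exact minimization over all previous corrections.

Let $N_{\mathcal C}(\epsilon)$ and $N_{\mathcal G}(\epsilon)$ be the numbers of rounds that the two classes need to guarantee

$$\|x-x^*\|^2\le\epsilon\|x^0-x^*\|^2 .$$

The worst case is taken over $f$, $x^0$ and the block dimensions.

For quadratic $f$, the additive Schwarz operator has its spectrum in $[1/\kappa,p]$. Conjugate gradients then need only $O(\sqrt{p\kappa}\log(\kappa/\epsilon))$ rounds. Quadratic lower bounds, such as the one in [10], therefore cannot answer the question.

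### 1.3 Contribution

Let $\epsilon\le1/\kappa$. All implied constants below are absolute.

Our main result, Theorem 3, together with the upper bound in Theorem 1, gives

$$N_{\mathcal G}(\epsilon)=\Theta\big(p\kappa\log(1/\epsilon)\big)\qquad\text{for }\kappa\ge5000p^6. \tag{3}$$

The fixed step size $1/p$ attains this order. So does, in expectation, the sequential method that solves one random block per round. In this regime, unlimited parallelism gives only a constant worst-case speedup. The lower bound also holds without the span restriction for deterministic algorithms that use local solves, function values and directional derivatives, provided the blocks are large relative to the number of queries (Corollary 1).

For common-step methods no relation between $p$ and $\kappa$ is needed. If $\tau\le2$ and $\kappa$ exceeds an absolute constant, Theorems 1 and 2 give

$$N_{\mathcal C}(\epsilon)=\Theta\big(\kappa\min\{p,\kappa\}\log(1/\epsilon)\big). \tag{4}$$

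They also nearly determine the constant. When $\epsilon\to0$ and then $\kappa/p\to\infty$, no common-step method beats the step size $1/p$ by more than a factor $p/(p-1)+o(1)$ in the worst case.

To our knowledge, these lower bounds are new. Several of the tools are known.

- Section 3 uses convex interpolation [1,16] and the classical connection between complex spectra and polynomial iterations [12]. Azizian et al. [2] used that connection to rule out acceleration for games. Goujaud, Taylor and Dieuleveut [6] realized planar rotations by convex functions to rule out acceleration of the heavy-ball method.
- Section 4 uses functions that reveal one coordinate at a time [4,10], a maximum with staggered offsets [9], and smoothing by infimal convolution [8]. The new difficulty is that the gradient must reveal distant coordinates, since otherwise accelerated gradient methods would contradict (3). These coordinates have to be hidden from the block minimizers only.

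### 1.4 Organization

Section 2 gives upper bounds for fixed step sizes. Sections 3 and 4 prove the lower bounds for common-step and general methods, and can be read independently. Section 5 states what remains open.

## 2 The Fixed Step Size Case

We use the standard consequence of Assumption 1 that

$$f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge\max\Big\{\frac K2\|y-x\|^2,\ \frac{\|\nabla f(y)-\nabla f(x)\|^2}{2L}\Big\}. \tag{5}$$

Part (iii) below is the familiar bound for randomized coordinate descent [11].

**Theorem 1** *Suppose that Assumption 1 holds. Then $f(x^+)-f^*\le(1-\rho)(f(x)-f^*)$ in each of the following cases:*

*(i) $x^+=x+d(x)/p$ and $\rho=\big((p-1)\kappa/2+\sqrt\kappa+1\big)^{-1}$;*

*(ii) $x^+=x+d(x)/(\tau\kappa)$ and $\rho=1/(\tau\kappa^2)$;*

*(iii) $x^+=x+d_i(x)$ with $i$ uniformly random and $\rho=1/(p\kappa)$, in expectation.*

*Exact line search along $d(x)$ satisfies the bounds of both (i) and (ii).*

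*Proof* Put $g=\nabla f(x)$, $y^i=x+d_i(x)$ and $g^i=\nabla f(y^i)$, so that $g^i\perp X_i$. Let bars denote averages over $i$, and set

$$V_g=\frac1p\sum_i\|g^i-\bar g\|^2,\qquad V_y=\frac1p\sum_i\|y^i-\bar y\|^2,\qquad \bar f=\frac1p\sum_if(y^i).$$

(i) Apply (5) from $y^i$ to $x$, and from $\bar y$ to $y^i$, and average over $i$. The linear terms vanish. Hence $f(x)-\bar f$ and $\bar f-f(\bar y)$ are both at least $\frac12\max\{KV_y,V_g/L\}$, and

$$\Delta:=f(x)-f(\bar y)\ge\max\{KV_y,\,V_g/L\}.$$

Each coordinate vanishes in some $g^i$, so the Cauchy–Schwarz inequality gives $\|\bar g\|^2\le(p-1)V_g$. Averaging the strong convexity inequality from $y^i$ to $x^*$ yields

$$f^*\ge\bar f+\langle\bar g,x^*-\bar y\rangle-\sqrt{V_gV_y}+\frac K2\|x^*-\bar y\|^2\ge f(\bar y)-\frac{\|\bar g\|^2}{2K}-\sqrt{V_gV_y}.$$

Thus $f(\bar y)-f^*\le((p-1)\kappa/2+\sqrt\kappa)\Delta$. Since $x^+=\bar y$, this proves (i).

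(ii) By (5), $-\langle g,d_i\rangle\ge\max\{K\|d_i\|^2,\|g-g^i\|^2/L\}$. We also have

$$\|d\|^2\le\tau\sum_i\|d_i\|^2,\qquad \sum_i\|g-g^i\|^2\ge\|g\|^2\ge2K(f(x)-f^*).$$

For $\alpha=1/(\tau\kappa)$, smoothness therefore gives

$$f(x+\alpha d)\le f(x)+\frac\alpha2\langle g,d\rangle\le f(x)-\frac\alpha\kappa(f(x)-f^*).$$

(iii) By (5), $f(x)-\bar f\ge\sum_i\|g-g^i\|^2/(2pL)\ge(f(x)-f^*)/(p\kappa)$. ∎

## 3 The Common Step Size Case

For a quadratic function, the linear map $x-x^*\mapsto-d(x)$ has real eigenvalues. We show that for other convex functions this map can act on a subspace as multiplication by a complex number. We identify $\mathbb C$ with $\mathbb R^2$.

The first lemma is a form of the interpolation theorems in [1,16].

**Lemma 1** *Suppose that a family of triples $(y_a,g_a,F_a)$ satisfies, for all $a,b$,*

$$F_b-F_a-\langle g_a,y_b-y_a\rangle-\frac K2\|y_b-y_a\|^2-\frac1{2L}\|g_b-g_a\|^2\ge0. \tag{6}$$

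*Then some $F$ satisfying Assumption 1 has $F(y_a)=F_a$ and $\nabla F(y_a)=g_a$ for all $a$.*

*Proof* Put $M=L-K$, $\tilde g_a=g_a-Ky_a$ and $\tilde F_a=F_a-K\|y_a\|^2/2$. Let $\Delta$ denote the difference between the indices $b$ and $a$. Adding (6) in both orders gives $\langle\Delta g,\Delta y\rangle\ge K\|\Delta y\|^2+\|\Delta g\|^2/L$. Hence $\|\Delta\tilde g\|^2\le(M/L)\|\Delta g\|^2$, and (6) implies

$$\tilde F_b-\tilde F_a-\langle\tilde g_a,y_b-y_a\rangle\ge\|\Delta\tilde g\|^2/(2M).$$

Consider the closed, $1/M$-strongly convex function

$$H(g)=\sup_b\Big\{\langle g,y_b\rangle-\tilde F_b+\frac{\|g-\tilde g_b\|^2}{2M}\Big\}.$$

At $g=\tilde g_a$ the supremum is attained by $b=a$, so $y_a\in\partial H(\tilde g_a)$. The conjugate $H^*$ is convex with $M$-Lipschitz gradient, and it has value $\tilde F_a$ and gradient $\tilde g_a$ at $y_a$. Take $F=H^*+K\|\cdot\|^2/2$. ∎

Fix $0<\eta\le1/10$ with $\eta^5\kappa\ge4$, and define

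$$R=p-1,\qquad \delta=\frac{p}{(1-5\eta)R\kappa},\qquad r=\min\Big\{(1-7\eta)R,\ \frac{\eta^2\kappa}2\Big\}.$$

**Lemma 2** *Let $z=\xi+\mathrm i\upsilon$ satisfy*

$$\xi\ge\delta,\qquad |z|^2\le\eta^5\kappa\,\xi^2,\qquad |z|^2\le2r\xi. \tag{7}$$

*There is a function $F_z$ on $\mathbb C^p$, with one complex coordinate per block, that satisfies Assumption 1, is minimized at $0$, and has $d_i(u\mathbf 1)=-zu\,e_i$ for all $u\in\mathbb C$ and all $i$.*

*Proof* For a number $c>0$ chosen below, consider the triples

$$y=u\mathbf 1-zu\,e_i,\qquad g=cLu(\mathbf 1-e_i),\qquad F=cLR|u|^2/2,$$

indexed by $(i,u)$. The $i$-th component of $g$ is zero, and $u=0$ gives a zero gradient at the origin. By Lemma 1, it suffices to verify (6). Put

$$A=\xi-c-\frac{|z|^2}{\kappa c},\qquad B=2R-\xi-(2p-3)c-\frac{2p-4\xi+|z|^2}{\kappa c}.$$

For indices $(i,u)$ and $(j,u')$, write $m=(u+u')/2$ and $v=u-u'$. If $i=j$, the left side of (6) equals $cL(A+B)|v|^2/4$. If $i\ne j$, then

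$$\begin{aligned}
F_b-F_a-\langle g_a,\Delta y\rangle&=cL\big[\tfrac R2|v|^2+\xi(|m|^2-\tfrac14|v|^2)-\upsilon\operatorname{Im}(\bar vm)\big],\\
\|\Delta y\|^2&=2|z|^2|m|^2+\big(p-2+\tfrac12|2-z|^2\big)|v|^2,\\
\|\Delta g\|^2&=c^2L^2\big[2|m|^2+(p-\tfrac32)|v|^2\big].
\end{aligned}$$

The left side of (6) is then $cL[A|m|^2+B|v|^2/4-\upsilon\operatorname{Im}(\bar vm)]$. It remains to arrange $A,B\ge0$ and $AB\ge\upsilon^2$.

Take

$$c_0=\frac p{(1-2\eta)R\kappa},\qquad c=c_0+\eta\min\{\xi,1\}.$$

Then $\kappa c_0\le5/2$, $c_0\le\eta^5$ and $c_0\le(1-3\eta)\delta$. Moreover $|z|^2/(\kappa c)\le\eta\xi$, by the second condition in (7) if $\xi\le1$ and by the third otherwise. Therefore

$$A\ge(1-2\eta)\xi-c_0,\qquad B\ge2R\big[1-c-(1-2\eta)c_0/c\big]-(1+\eta)\xi.$$

If $\xi\le c_0/\eta^2$, then $\xi\le\eta^3$ and $c\le\eta^2$. Hence $A\ge\eta\xi$ and $B\ge2\eta$, while $\upsilon^2\le\eta^3\kappa c_0\xi\le2\eta^2\xi$.

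If $\xi>c_0/\eta^2$, then $c_0/c\le\eta$ and $c\le2\eta$. Since $\xi\le2r$, we obtain $A\ge(1-3\eta)\xi$ and $B\ge2R(1-4\eta)-\xi\ge0$. Thus $AB\ge\xi(2r-\xi)\ge\upsilon^2$. ∎

The next lemma shows that a polynomial with value $1$ at the origin cannot be small throughout the region (7). Set

$$\beta=1+(\eta^5\kappa)^{-1/2},\qquad t_*=\Big(\frac\delta{2r}\Big)^{1/\beta}<1,\qquad q=\frac{1-t_*}{1+t_*}.$$

**Lemma 3** *For every $k$, there are at most $(k+1)^2$ points $z_l$ satisfying (7), and weights $w_l\ge0$ summing to one, such that*

$$\sum_lw_l|P(z_l)|^2\ge q^{2k}|P(0)|^2$$

*for every polynomial $P$ of degree at most $k$.*

*Proof* On the half-plane $\operatorname{Re}t\ge0$, let

$$\psi(t)=\frac{\delta-2rt^\beta}{1-t^\beta}=\delta+(2r-\delta)\frac v{1+v},\qquad v=-t^\beta.$$

For imaginary $t$, the number $v$ lies in the sector $|\arg v|\le\pi/2-\vartheta$, where $\vartheta=(\beta-1)\pi/2$. Then $\psi(t)$ lies in the same sector and in the disc with diameter $[\delta,2r]$. Since $\sin\vartheta\ge\beta-1$, every point in the closure of $\psi(\mathrm i\mathbb R)$ satisfies (7).

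The only pole of $\psi$ is the simple pole $t=1$. Hence

$$P(\psi(t))\Big(\frac{1-t}{1+t}\Big)^k$$

is bounded and holomorphic in the open half-plane, and continuous up to the boundary. Its value at $t_*$ is $q^kP(0)$, and its modulus on the imaginary axis is $|P(\psi(t))|$. Poisson's formula and the Cauchy–Schwarz inequality give

$$q^{2k}|P(0)|^2\le\int|P|^2\,d\nu,$$

where $\nu$ is a probability measure on $\psi(\mathrm i\mathbb R)$ that does not depend on $P$.

The integral depends on $\nu$ only through the Hermitian matrix $(\int z^a\bar z^b\,d\nu)_{0\le a,b\le k}$, whose first entry is $1$. By Carathéodory's theorem, a measure on at most $(k+1)^2$ points has the same matrix. ∎

**Theorem 2** *There are absolute constants $C$ and $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, and let every block have at least $2(k+1)^2$ private coordinates. Then there are $f$ satisfying Assumption 1 and $x^0\ne x^*$ such that*

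$$\|x-x^*\|^2\ge(1-\rho)^k\|x^0-x^*\|^2\qquad\text{for all }x\in\mathcal C_k.$$

*Here $\rho\in(0,1)$ depends only on $p$ and $\kappa$, and*

$$\rho\le\frac C{\kappa\min\{p,\kappa\}},\qquad\qquad \rho\le(1+o(1))\frac{2p}{(p-1)^2\kappa}\quad\text{as }\kappa/p\to\infty.$$

*Proof* Take $z_l$ and $w_l$ from Lemma 3. Give block $i$ one private complex coordinate $x_{il}$ for each $l$. Let $f$ be $\sum_lF_{z_l}(x_{1l},\dots,x_{pl})$ plus $K/2$ times the squared norm of the unused coordinates. Then $x^*=0$. Set $x^0_{il}=\sqrt{w_l}$, and set the unused coordinates to zero.

By Lemma 2 and induction, every point of $\mathcal C_k$ has $x_{il}=P(z_l)\sqrt{w_l}$ for some polynomial $P$ of degree at most $k$ with $P(0)=1$. Lemma 3 gives the lower bound with $\rho=1-q^2\le4t_*$. Since $2r/\delta\le\kappa^2$,

$$\rho\le\frac{2\delta}r\,\kappa^{2(\beta-1)}.$$

The choice $\eta=1/10$ gives the first estimate. The choice $\eta=\max\{\kappa^{-1/10},\sqrt{2p/\kappa}\}$ is admissible for large $\kappa/p$ and gives the second. When both are admissible, use the one with smaller $\rho$. ∎

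*Remark 1* Converting Theorem 1 from function values to squared distances costs a factor $\kappa$ in the accuracy. Hence (4) follows. Theorem 1(i) has $\rho\sim2/((p-1)\kappa)$, and comparison with Theorem 2 gives the factor $p/(p-1)$ stated in Section 1.3.

## 4 The General Case

Lemma 2 controls the corrections only where all blocks are equal, and separate step sizes can leave that subspace immediately. We now construct a function for which every local solve advances by at most one coordinate, wherever it is performed.

Throughout this section $\kappa\ge5000p^6$. By scaling $f$, we may take $K=1$. The auxiliary notation of Section 3 is no longer in force.

### 4.1 The Construction

Set

$$M=\kappa-1,\qquad q=1-\frac{10^4}{p\kappa},\qquad\delta=\frac7\kappa,$$

$$h=\frac1{100p},\qquad\theta=\frac1{600p^2},\qquad A=\frac{p^2}{100},\qquad B=16p^2.$$

The variable is a $p\times N$ matrix $x=(x_l^t)$. Row $l$ is block $l$, and $x^t$ is column $t$. We use the norm

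$$\|x\|^2=\sum_{t=1}^N\omega_t\sum_{l=1}^p(x_l^t)^2,\qquad\omega_t=q^t.$$

Rescaling the columns turns it into the Euclidean norm without changing blocks or supports. Let $V_k$ consist of the matrices that vanish in all columns $t>k$.

Define

$$\mathcal W=\Big\{w\in\mathbb R^p:\sum_lw_l=0,\ w_l\le1\text{ for all }l\Big\},\qquad \phi(v)=\log\Big(\frac1p\sum_le^{v_l}\Big).$$

The entries of a vector in $\mathcal W$ lie in $[1-p,1]$. Introduce a $p\times N$ matrix $z$ and variables $m_t,b_t,w^t$, subject to

$$m_t\le z_l^t+\delta w_l^t\ \text{ for all }l,\qquad0\le b_t\le2h,\qquad w^t\in\mathcal W\qquad(1\le t\le N). \tag{8}$$

For $j\le N$, put

$$s^j=(1-q)\sum_{t=j+1}^Nq^{t-j-1}w^t,\qquad R_j=\frac2\theta+\phi\Big(s^j-\frac{z^j}\theta\Big).$$

Also set $s^{N+1}=0$ and $R_{N+1}=b_{N+1}=0$. Then $s^j\in\mathcal W$ and $\|s^{j+1}-s^j\|_\infty\le p(1-q)$. For $1\le j\le N+1$, define

$$\Lambda_j=p\sum_{t<j}\omega_t(m_t-1)+B\sum_{t\le j}\omega_tb_t+A\omega_jR_j.$$

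Finally, let

$$\Psi=\sum_{t=1}^N\omega_t\Big[-6p\,m_t+4\sum_l(m_t+h-b_t-z_l^t)_+\Big]+\max_j\Lambda_j,$$

$$f(x)=\frac12\|x\|^2+\min_{z,m,b,w}\Big\{\frac M2\|x-z\|^2+\Psi\ :\ \text{(8) holds}\Big\}. \tag{9}$$

The terms have the following roles. The term $-6pm_t$ rewards raising the lowest entry of a column, which one block cannot do alone in a zero column. After smoothing, that block would still move slightly in every column. The offsets $\delta w^t$ suppress this movement, provided they favor the block being solved. The maximum over $j$ selects columns where this block can be recognized, because the positive-part terms lift it above the lowest entry.

The function $\Psi$ is jointly convex. It is strictly decreasing in $m_t$, with slope at most $\omega_t(-6p+4p+p)$. Thus $m_t=\min_l(z_l^t+\delta w_l^t)$ at a minimum. Writing $\ell_t=\min_lz_l^t$, we obtain

$$\ell_t-p\delta\le m_t\le\ell_t+\delta. \tag{10}$$

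Since $b$ and $w$ range over compact sets, minimizing $\Psi$ over $(m,b,w)$ gives a finite convex function of $z$. The second term of (9) is its Moreau envelope. Hence $f$ satisfies Assumption 1 with $K=1$ and $L=\kappa$, and

$$\nabla f(x)=x-u,\qquad u=M(z-x),$$

where $(z,m,b,w)$ attains the minimum in (9).

### 4.2 The Optimality Conditions

The inner problem in (9) has a finite convex objective and affine constraints. Therefore the following multipliers exist:

- A probability vector $\lambda$, supported on the indices that maximize $\Lambda_j$.
- Numbers $a_l^t\in[0,4]$, equal to $4$ when $m_t+h-b_t-z_l^t>0$ and to $0$ when this quantity is negative.
- Numbers $\nu_l^t\ge0$, equal to $0$ when $m_t<z_l^t+\delta w_l^t$.

Write $\pi_t=\sum_{j\ge t}\lambda_j$. For $j\le N$, let $\sigma^j=\nabla\phi(s^j-z^j/\theta)$, which is a probability vector. Put

$$D=\frac{A(1-q)}{q\delta}=\frac{100p}{7q}\ge12p.$$

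Since $A/\theta=6p^4$, stationarity in $z$, $m$, $b$ and $w$ gives, respectively,

$$u_l^t=a_l^t+\nu_l^t+6p^4\lambda_t\sigma_l^t, \tag{11}$$

$$\sum_l(a_l^t+\nu_l^t)=p(6-\pi_{t+1}), \tag{12}$$

$$b_t\ \text{ minimizes }\ \Big(B\pi_t-\sum_la_l^t\Big)b\ \text{ over }b\in[0,2h], \tag{13}$$

$$w^t\ \text{ minimizes }\ \Big\langle D\sum_{j<t}\lambda_j\sigma^j-\nu^t,\ w\Big\rangle\ \text{ over }w\in\mathcal W. \tag{14}$$

In particular,

$$u\ge0,\qquad5p\le\sum_lu_l^t\le7p^4. \tag{15}$$

**Lemma 4** *If $j\le N$ and $\lambda_j>0$, then $\ell_j<3$. Moreover, every entry of $x^*$ equals $5$.*

*Proof* Since $s^j\in\mathcal W$ and $\max_lv_l-\log p\le\phi(v)\le\max_lv_l$,

$$\frac{2-\ell_j}\theta-2p\le R_j\le\frac{2-\ell_j}\theta+1.$$

Suppose $\ell_j\ge3$, so that $R_j<0$. Let $j'$ be the first index after $j$ with $\ell_{j'}\le3/2$, or $N+1$ if there is none. Then $R_{j'}\ge0$. By (10), $m_t\ge1$ for $j\le t<j'$. It follows that $\Lambda_{j'}>\Lambda_j$, so $\lambda_j=0$.

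The function $f$ is invariant under row permutations, so the rows of $x^*$ are equal. At $x^*$ we have $u=x^*$ and $z=(1+1/M)x^*$. By (15), $\ell_t\ge5$ for all $t$. Hence $\lambda_{N+1}=1$, and (11)–(12) show that all entries equal $5$. ∎

### 4.3 The Support of a Local Solution

**Lemma 5** *Suppose that $x_l^t=0$ for all $l\ne i$ and $t>k$, and that row $i$ of $x$ minimizes $f$ with the other rows fixed. Then $x\in V_{k+1}$.*

*Proof* We may assume $k\le N-2$. Optimality of row $i$ means $x_i^t=u_i^t$. Thus

$$z_i^t=(1+1/M)u_i^t\ge u_i^t\ge0\qquad\text{for all }t. \tag{16}$$

For $l\ne i$ and $t>k$, we have $z_l^t=u_l^t/M$. From (15), (8) and $M\ge4200p^6$,

$$z^t\ge0,\qquad\sum_{l\ne i}z_l^t\le\frac{7p^4}M\le\theta,\qquad m_t\le\theta+\delta\le0.01\qquad(t>k). \tag{17}$$

*Step 1: $\lambda_j=0$ for $j\ge k+2$.* Let $r_j=2/\theta+\phi(s^j)$. Jensen's inequality gives $r_j>0$. Since $\phi$ is $1$-Lipschitz in the maximum norm, $r_{j+1}\le r_j+p(1-q)$. By (17), $R_j\le r_j$ for $k<j\le N+1$.

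We next bound $R_{k+1}$ from below. Write $s=s^{k+1}$ and $Z=\sum_{l\ne i}e^{s_l}$. Jensen's inequality gives $Z\ge(p-1)/e$. Hence $e^{s_l}/Z\le e^2/(p-1)\le15/p$ for every $l$, including $l=i$. Dropping the $i$-th term in $\phi$ and using Jensen's inequality again, we obtain

$$\begin{aligned}
\phi\Big(s-\frac{z^{k+1}}\theta\Big)&\ge\log\frac Zp-\sum_{l\ne i}\frac{e^{s_l}}Z\,\frac{z_l^{k+1}}\theta\\
&\ge\phi(s)-\log\Big(1+\frac{e^{s_i}}Z\Big)-\frac{15}p\ \ge\ \phi(s)-\frac{30}p.
\end{aligned}$$

Thus $R_{k+1}\ge r_{k+1}-30/p$. The weights $\omega_t$ decrease, so for $j\ge k+2$,

$$\Lambda_j-\Lambda_{k+1}\le\sum_{t=k+1}^{j-1}\omega_t\Big[-0.99p+2Bh+Ap(1-q)+\frac{30A}p\Big].$$

Here $2Bh=0.32p$, $Ap(1-q)\le0.001p$ and $30A/p=0.3p$. The right side is negative, which proves the claim.

Consequently, $S=\sum_{j\le k+1}\lambda_j\sigma^j$ is a probability vector.

*Step 2: $S_i<1/(2p)$.* Consider $j$ with $\lambda_j>0$ and $\pi_j>1/(4p)$. Then $B\pi_j>4p\ge\sum_la_l^j$, so (13) gives $b_j=0$.

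Suppose that $z_i^j<m_j+h$. Then $a_i^j=4$, and (11) and (16) give $z_i^j\ge4$. But Lemma 4 and (10) give $m_j+h<4$, a contradiction. Therefore

$$z_i^j\ge m_j+h\ge\ell_j+h-p\delta\ge\ell_j+h/2.$$

Comparing row $i$ with a row that attains $\ell_j$, we find

$$\sigma_i^j\le\exp\Big(p-\frac h{2\theta}\Big)=e^{-2p}<\frac1{4p}.$$

The indices with $\pi_j\le1/(4p)$ have total $\lambda$-weight at most $1/(4p)$. Adding the two contributions proves the claim.

*Step 3: $x_i^t=0$ for $t\ge k+2$.* For such $t$, Step 1 gives $\lambda_t=\pi_t=\pi_{t+1}=0$. If $a^t\ne0$, then (13) forces $b_t=2h$. By (8), every quantity $m_t+h-b_t-z_l^t$ is then at most $\delta-h<0$, contradicting $a^t\ne0$. Hence

$$a^t=0,\qquad u^t=\nu^t,\qquad\sum_l\nu_l^t=6p.$$

The cost vector in (14) is $c=DS-\nu^t$. By Step 2 and $D\ge12p$,

$$c_i<\frac D{2p}\le\frac Dp-6=\frac1p\sum_lc_l.$$

So $c_l>c_i$ for some $l$. If $w_i^t<1$, increasing $w_i^t$ and decreasing $w_l^t$ by the same small amount would contradict (14). Thus $w_i^t=1$.

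Now average the first constraint in (8) over $l\ne i$. Since $6/M<\delta$,

$$m_t\le\frac{6p/M-\delta}{p-1}<\delta\le z_i^t+\delta w_i^t.$$

The constraint for row $i$ is slack. Hence $x_i^t=u_i^t=\nu_i^t=0$. ∎

### 4.4 The Lower Bound

**Theorem 3** *Let $p\ge2$, $\kappa\ge5000p^6$ and $k\ge1$, and let every block have at least $2k$ private coordinates. Then there is $f$ satisfying Assumption 1, with $x^*\ne x^0=0$, such that*

$$\|x-x^*\|^2\ge\frac12\Big(1-\frac{10^4}{p\kappa}\Big)^k\|x^0-x^*\|^2\qquad\text{for all }x\in\mathcal G_k. \tag{18}$$

*Proof* Take $N=2k$ and place (9) on private coordinates. Add half the squared norm of the unused coordinates, which then remain zero. Lemma 5 and induction give $\mathcal G_k\subset V_k$. By Lemma 4, every $x\in V_k$ satisfies

$$\frac{\|x-x^*\|^2}{\|x^*\|^2}\ge\frac{\sum_{t=k+1}^{2k}q^t}{\sum_{t=1}^{2k}q^t}=\frac{q^k}{1+q^k}\ge\frac{q^k}2.$$

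This is (18). ∎

Theorems 1 and 3 prove (3). For deterministic algorithms, the standard rotation argument (see [4]) removes the span restriction.

**Corollary 1** *Consider a deterministic algorithm started at $0$. In each of $k$ rounds, it adaptively requests function values and directional derivatives, and then requests one batch of local solves at arbitrary points. Suppose that it submits at most $Q$ vectors in total, counting points, directions and its output. If $\kappa\ge5000p^6$ and every block has at least $2k+Q$ private coordinates, then its output satisfies the inequality in (18) for some $f$ obeying Assumption 1 with $x^*\ne0$.*

*Proof* In Euclidean coordinates, write (9) as $\|x\|^2/2+E(x)$, with $N=2k$. Let $U_l$ have $N$ orthonormal columns supported on the private coordinates of block $l$. The function

$$f_U(x)=\tfrac12\|x\|^2+E(U_1^{\mathrm T}x,\dots,U_p^{\mathrm T}x)$$

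satisfies Assumption 1.

Choose column $j$ of each $U_l$ just before answering the $j$-th batch. Make it orthogonal to the earlier columns and to all vectors submitted so far. Choose the remaining columns in the same way after the output is given. The dimension assumption makes these choices possible.

Every vector submitted in round $j$ is then mapped into $V_{j-1}$. The values and directional derivatives in that round depend only on the first $j-1$ columns. By Lemma 5, the local solutions depend only on the first $j$ columns. Thus every answer can be computed when it is needed and agrees with the final $f_U$. The output is mapped into $V_k$, so the estimate in the proof of Theorem 3 applies. ∎

*Remark 2* For larger $p$, the construction can be placed on a subset of the blocks. For all $p\ge2$, all sufficiently large $\kappa$ and $\epsilon\le1/\kappa$, this gives

$$N_{\mathcal G}(\epsilon)=\Omega\big(\kappa\min\{p,\kappa^{1/6}\}\log(1/\epsilon)\big).$$

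## 5 Conclusion

On sufficiently ill-conditioned problems with large blocks, the factor $p$ in the complexity of PSC is caused by the exact local solves themselves. No choice of step sizes or memory removes it. By contrast, gradient descent needs only $O(\kappa\log(1/\epsilon))$ rounds for every $p$. In the worst case, solving the local problems exactly is therefore much weaker than linearizing them.

These results do not conflict with the experiments in [5], which use linearized local problems. They also leave room for speedups on quadratic or sparsely coupled problems. Our examples couple all blocks, grow in dimension with the number of rounds, and need not be twice differentiable.

The range $\kappa\ge5000p^6$ and the constants in Theorem 3 have not been optimized. For larger $p$, the order of $N_{\mathcal G}$ remains open. In particular, we do not know whether separate step sizes can then beat the bound (4).
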